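# The exact cost of unknown location and scale functions in tail-index estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the regression model $Y=a(x)+b(x)Z$ on a regular grid of $n$ points in $[0,1]^d$. The functions $a$ and $b$ are Hölder with exponents $\beta_a,\beta_b>0$. The error $Z$ has tail-index $\gamma>0$, a positive density on its central range, and a distribution function that is smooth near the quantile used for centring. First, suppose that a Pareto approximation holds with negligible bias for the $k=n^{\kappa+o(1)}$ largest errors, $0<\kappa<1$. For all but finitely many $\kappa$, the minimax asymptotic variance for estimating $\gamma$ at rate $\sqrt k$ is shown to be $\gamma^2\prod_{j=1}^J(1+1/(j\gamma))^2$, with an explicit integer $J$. The variance $\gamma^2$ of the iid case can be reached for every $\kappa$ if and only if $\beta_a+\min(\beta_a,\beta_b)\ge d/2$. Second, the exact limit of the minimax one-sided error probability is obtained on Hall–Welsh classes, outside critical cases.

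**Keywords:** Tail-index, location-scale regression, minimax bound, semi-parametric efficiency, bias correction

**MSC:** 62G32, 62G08, 62C20

## 1 Introduction

For independent and identically distributed (iid) data, the accuracy with which a tail-index $\gamma$ can be estimated is well understood. The Hill estimator [12] built on $k$ observations has asymptotic variance $\gamma^2/k$. The best rate under a second-order condition is given in [11], and bounds on the minimax constant in [6].

With covariates, extremes can be pooled through the location-scale model $Y=a(x)+b(x)Z$. For one deterministic covariate and under Lipschitz conditions, Ahmad, Deme, Diop and Girard [1] showed that the Hill estimator of the residuals keeps its iid limit if $k=o((n/\log n)^{2/3})$. This gives the iid rate, up to logarithms, when the second-order parameter satisfies $\rho\ge-1$. Several covariates are handled in [2], and a general theory of residual-based estimators is developed in [9]. See also [7] for heterogeneous tail constants.

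The arguments of [1, 2, 9] require the residuals to approximate the errors uniformly, with relative precision $o(k^{-1/2})$. For $\beta$-Hölder functions of $d$ variables, the nonparametric rates [17] then confine $k$ below $n^{2\beta/(2\beta+d)}$. To our knowledge, no lower bound indicates whether anything is really lost beyond this range.

The purpose of this paper is to determine the loss exactly, for a grid design and errors whose distribution is smooth near its centre. The iid rate is never lost, and the iid variance is kept far beyond the above range. Past an explicit value of $\log k/\log n$, the best variance jumps from $\gamma^2$ to $(1+\gamma)^2$, and then climbs a finite staircase. We locate every step and prove matching upper and lower bounds between the steps. The main tool is an estimator of $a(x)$ whose bias is a product of two approximation errors, although its variance need not be small. It is obtained by running Newton's method on expectations.

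Several ideas are borrowed. Replacing powers by products of independent estimators is discussed in [13]. Weighted Hill estimators and the removal of power-type bias terms go back to [4, 8]. Hiding rough functions in the noise is a device of [14, 19], where the thresholds $d/2$ and $1/4$ also appear, for other functionals. The variational argument behind Theorem 3 follows [5, 6, 15].

The model is recalled in Section 2 and the estimator is built in Section 3. The results are stated in Section 4 and illustrated in Section 5. The Appendix contains the proofs.

## 2 Conditional location-scale model on a grid

Let $n=n_1^d$ and $\mathcal X=\{1/n_1,2/n_1,\dots,1\}^d$. One observes
$$Y_x=a(x)+b(x)Z_x,\qquad x\in\mathcal X,\tag{1}$$
where the $Z_x$ are iid with distribution function $F$, survival function $\bar F$ and, where it exists, density $f$. Put $q_Z(\mu)=\inf\{z;\bar F(z)\le\mu\}$. As in [1], the model is identified by fixing $0<\mu_3<\mu_2<\mu_1<1$ and requiring
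$$q_Z(\mu_2)=0,\qquad q_Z(\mu_3)-q_Z(\mu_1)=1.\tag{2}$$
The tail of $Z$ is close to $cz^{-\alpha}$, with $\alpha=1/\gamma$, in a sense specified in Section 4. The number of extremes in use and the corresponding unknown threshold are
$$k=n^{\kappa+o(1)},\quad 0<\kappa<1,\qquad t=(cn/k)^\gamma.\tag{3}$$

Location and scale do not play the same role. For an exact Pareto tail, a residual computed with $a+u$ and $\tilde b$ in place of $a$ and $b$ exceeds a large $z$ with probability
$$c\,(b/\tilde b)^\alpha z^{-\alpha}\big(1+u/(\tilde bz)\big)^{-\alpha}.$$
A scale error only changes the constant. A location error adds terms in $z^{-1},z^{-2},\dots$, whose coefficients in the pooled sample are weighted moments of $u$. The problem is to find which of these terms can be removed with the help of the non-extreme observations.

## 3 Inference

The procedure depends on $k$, on an integer $J\ge0$ and on a large fixed integer $L$. Set
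$$\nu=\lceil\log n\rceil,\quad \iota=1/\log\log n,\quad\tau=n^{-1/\sqrt L},\quad m=\lceil\tau^{-2}\rceil,\quad N=\lceil3\log_2L\rceil.$$
For $u\in\mathbb R^L$, let $e_j(u)$ be the average of the $\binom Lj$ products of $j$ distinct coordinates, with $e_0=1$. Adding a scalar $z$ to each coordinate gives
$$e_r(u+z)=\sum_{j=0}^r\binom rjz^{r-j}e_j(u).\tag{4}$$
The polar form of a polynomial $G$ of degree at most $L$ is $G[u]=\sum_jG^{(j)}(z)e_j(u-z)/j!$. It does not depend on $z$, by (4), and it is affine in each coordinate of $u$. There are three stages.

**(i) Pilot estimators.** The points $x$ such that $\nu$ divides $n_1x_1$ form a training set, and $I_n$ denotes the other points. Cut $[0,1]^d$ into $\lceil\sqrt{n_1}\rceil^d$ equal cubes. Let $\tilde q(\mu\mid x)$ be the empirical upper $\mu$-quantile of the training responses in the cube containing $x$. The functions $a$ and $\lambda:=b/f(0)$ are estimated by
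$$\tilde a=\tilde q(\mu_2\mid\cdot),\qquad\tilde\lambda=\big(\tilde q(\mu_2-\tau\mid\cdot)-\tilde a\big)/\tau.$$
Extend $\tilde q(\mu_3\mid\cdot)-\tilde q(\mu_1\mid\cdot)$ to $\mathbb R^d$ by projection on $[0,1]^d$. Its convolution with a smooth compactly supported density, at bandwidth $1/\nu$, is denoted by $\tilde b$. Let $\tilde t$ be the empirical upper quantile of order $(1-\iota)k/n$ of the training ratios $Y_x/\tilde b(x)$, and put $T(x)=\tilde t\,\tilde b(x)$.

**(ii) Nearly unbiased locations.** For $x\in I_n$ and an integer $u$, let $x\oplus u$ be obtained by adding $u\nu/n_1$ to the first coordinate of $x$. It belongs to $I_n$ as long as it stays in the grid. The quantities below are defined whenever all the points involved do so.

Let $G_x$ be the polynomial of degree at most $L$ which interpolates $y\mapsto\mu_2-\mathbb 1_{\{Y_x>y\}}$ at the nodes $\tilde a(x)+j\tau$, $0\le j\le L$. For $1\le l\le L+2$, let $K_l=\{(l-1)m+1,\dots,lm\}$. Let $(w_u)_{u\in K_l}$ be the vector of least Euclidean norm such that $\sum_{u\in K_l}w_uQ(u)=Q(0)$ for all polynomials $Q$ of degree at most $L$. Put $R_r=((L+2)m+1)^r$.

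Start from $D^0_x=\tilde a(x)$ and $\Lambda^0_x=\tilde\lambda(x)$. At step $r$ and point $x$, compute
$$U_l=\sum_{u\in K_l}w_uD^r_{x\oplus uR_r}\quad(1\le l\le L),\qquad V_l=\sum_{u\in K_{L+l}}w_u\Lambda^r_{x\oplus uR_r}\quad(l=1,2),$$
$$D_x^{r+1}=e_1(U)-V_1G_x[U],\qquad\Lambda_x^{r+1}=V_1+V_2-V_1V_2G_x'[U].\tag{5}$$
In expectation, these are Newton steps for a quantile and for the reciprocal of a density. With $R=R_N$, define the vector $\hat a_x\in\mathbb R^L$ by
$$\hat a_{x,l}=\sum_{r=1}^{2L}(-1)^{r+1}\binom{2L}{r}D^N_{x\oplus ru_l},\qquad u_l=(2L+1)^{l-1}R.\tag{6}$$

**(iii) Tail-index.** Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi(x)=\zeta(\nu x_1)\zeta(\nu(1-x_1))$ and $\zeta_n(y)=\zeta(\nu(y-1))$. For a smooth function $\phi$, consider the corrected tail sum
$$\hat S(\phi)=\frac1k\sum_{x\in I_n}\chi(x)\sum_{j=0}^L\frac{(-1)^je_j(\hat a_x)}{j!\,T(x)^j}\,\phi^{(j)}\!\left(\frac{Y_x}{T(x)}\right).\tag{7}$$
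For $s>0$, let $\phi_s(y)=\zeta_n(y)\log y+\zeta_n(y)P_s(1/y)$, where $P_s$ is the polynomial of degree at most $J$ such that
$$\int_0^\infty\phi_s(y)\,y^{-j-s-1}dy=0,\qquad 0\le j\le J.\tag{8}$$
Let $\hat\alpha_n$ be the zero of $s\mapsto\hat S(\phi_s)$ closest to $\hat S(\zeta_n)/\hat S(\zeta_n\log)$. The estimator is $\hat\gamma_n=1/\hat\alpha_n$, set to $1$ if some step is undefined. For $J=0$, it is a smoothed and corrected Hill estimator.

## 4 Main results

Let $\Sigma(\beta,M)$ be the Hölder ball on $[0,1]^d$: the partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $M$, and those of highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. Fix $\beta_a,\beta_b>0$, a constant $M$, and constants $M_r\ge M$, $r\ge1$.

**(A.1)** $a\in\Sigma(\beta_a,M)$, $b\in\Sigma(\beta_b,M)$ and $b\ge1/M$.

**(A.2)** Condition (2) holds, and $F$ has a density $f\ge1/M$ on $[q_Z(\mu_1)-1/M,\,q_Z(\mu_3)+1/M]$. On $[-1/M,1/M]$, $F$ is smooth with $|F^{(r)}|\le M_r$ for all $r\ge1$.

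Only $L+1$ of these derivatives are used. Two alternative tail conditions are considered. In the first one, $\epsilon_n\ge0$ is a given sequence tending to zero.

**(A.3)** For some $c\in[1/M,M]$, $\ |\bar F(z)/(cz^{-\alpha})-1|\le\epsilon_n/\sqrt k$ for all $z\ge t$.

This is a uniform version of the usual condition of negligible bias. A fixed distribution satisfying the second-order and bias conditions of [1, Theorem 3] satisfies (A.3) for suitable $M$ and $\epsilon_n$, see [10, Section 2.3]. The second condition defines a Hall–Welsh class, with given $A>0$ and $\rho<0$.

**(A.4)** For some $c\in[1/M,M]$, $F$ has a density on $[M,\infty)$, on which $|f(z)/(c\alpha z^{-\alpha-1})-1|\le A(cz^{-\alpha})^{|\rho|}$.

Under (A.4), we always take $k=n^\kappa$ with $\kappa=2|\rho|/(1+2|\rho|)$.

Let $\mathcal P_n(\Gamma)$ be the set of triples $(a,b,F)$ satisfying (A.1)–(A.3) with $\gamma\in\Gamma$. Define $\mathcal H(\Gamma)$ in the same way with (A.4) in place of (A.3). Finally, let
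$$s_1=\frac{\beta_a+\min(\beta_a,\beta_b)}d,\qquad s_j=\frac{j\beta_a}d\quad(j\ge2),$$
$$\Delta_j(\gamma)=s_j+j\gamma(1-\kappa)-\frac\kappa2,\qquad\sigma_J(\gamma)=\gamma\prod_{j=1}^J\Big(1+\frac1{j\gamma}\Big).$$
The sequence $\Delta_j$ increases to infinity. Its sign compares $n^{-s_j}t^{-j}$ with the noise level $k^{-1/2}$.

**Theorem 1.** *Let $J\ge0$, and let $\Gamma\subset(0,\infty)$ be a compact set on which $\Delta_{J+1}>0$. If $L$ is large enough then, uniformly over $\mathcal P_n(\Gamma)$,*
$$\sqrt k\,(\hat\gamma_n-\gamma)/\sigma_J(\gamma)\xrightarrow{d}\mathcal N(0,1).$$

Such a $J$ always exists, so the rate $\sqrt k$ is available in every dimension. The next result shows that the resulting variance cannot be improved. Fix $\gamma_0>0$ and put $\Gamma_n=[\gamma_0-1/\log n,\gamma_0+1/\log n]$. Infima are taken over all estimators $\check\gamma$ based on (1).

**Theorem 2.** *Suppose that $J=0$ or $\Delta_J(\gamma_0)<0$, and that $M$ exceeds a constant depending on $\gamma_0,\mu_1,\mu_2,\mu_3$. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then, with $\mathcal N$ standard Gaussian,*
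$$\liminf_{n\to\infty}\ \inf_{\check\gamma}\sup_{\mathcal P_n(\Gamma_n)}\mathbb E\,\ell\big(\sqrt k(\check\gamma-\gamma)\big)\ \ge\ \mathbb E\,\ell\big(\sigma_J(\gamma_0)\mathcal N\big).$$
*If moreover $\Delta_{J+1}(\gamma_0)>0$, the minimax risk converges to the right-hand side.*

Thus, when no $\Delta_j$ vanishes, the minimax variance is $\sigma_J^2$, where $J$ is the number of negative $\Delta_j$. This excludes finitely many values of $\kappa$, at which the risk is asymptotically between two consecutive steps. The value $\sigma_1^2=(1+\gamma)^2$ is the variance of the generalized Pareto maximum likelihood estimator [16].

In particular, the iid variance $\gamma^2$ is attainable if
$$\kappa<\frac{2(s_1+\gamma)}{1+2\gamma},$$
and is not attainable if the reverse strict inequality holds. It is therefore attainable for all $\kappa<1$ if and only if $\beta_a+\min(\beta_a,\beta_b)\ge d/2$.

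Condition (A.3) says nothing about the tail just below $t$. The last result shows that the same steps occur on a fixed Hall–Welsh class, where an estimator can also exploit lower thresholds. Let $\Phi$ be the standard Gaussian distribution function. For $J\gamma_0<|\rho|$, define $C_J\ge0$ by
$$C_J^2=\min_{\deg P\le J}\int_0^\infty\big(|\log u+P(u^{\gamma_0})|-u^{|\rho|}\big)_+^2\,du.$$

**Theorem 3.** *Let $M$ be as in Theorem 2 and $k=n^{2|\rho|/(1+2|\rho|)}$. Suppose that none of the numbers*
$$\Delta_j(\gamma_0)=s_j-\frac{|\rho|-j\gamma_0}{1+2|\rho|}$$
*vanishes, and let $J$ be the number of negative ones. Then, for all $\delta>0$,*
$$\lim_{n\to\infty}\ \inf_{\check\gamma}\sup_{\mathcal H(\Gamma_n)}\max_\pm\,\mathbb P\big(\pm\sqrt k(\check\gamma-\gamma)>\delta\big)=\Phi\Big(-C_JA^{-\frac1{2|\rho|}}(\delta/\gamma_0)^{1+\frac1{2|\rho|}}\Big).$$
*Moreover, $C_0>C_1>\dots>C_J>0$. When $a$ and $b$ are known, the same formula holds with $C_0$ in place of $C_J$.*

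For this risk, not knowing $a$ and $b$ amounts to multiplying the sample size by $C_J^2/C_0^2$. There is no loss if $s_1>(|\rho|-\gamma_0)/(1+2|\rho|)$, and a strict loss if the reverse strict inequality holds and no $\Delta_j$ vanishes.

These lower bounds concern the worst case over a class, and are not claimed at each fixed $F$. The upper bounds use the grid structure and more smoothness of $F$ near zero than is assumed in [1]. The estimator is designed to attain the asymptotic bound, and no claim is made about its finite-sample behaviour.

## 5 Illustration on examples

For Lipschitz functions, $s_1=2/d$. If $d\le4$, the variance $\gamma^2$ is attained for every $\kappa<1$. For $d=1$, this should be compared with the limit $2/3$ in [1].

For $d=10$, uniform approximation of the errors stops at $\kappa=1/6$. With $\gamma=1/2$, the exact answer is the following.

| $\kappa$ | $(0,0.7)$ | $(0.7,0.8)$ | $(0.8,0.9)$ | $(0.9,0.96)$ | $(0.96,1)$ |
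|---|---|---|---|---|---|
| $J$ | 0 | 1 | 2 | 3 | 4 |
| $\sigma_J^2/\gamma^2$ | 1 | 9 | 36 | 100 | 225 |

The Student distribution with $p$ degrees of freedom, used in the simulations of [1], has $\gamma=1/p$ and $\rho=-2/p$. On a Hall–Welsh class with these parameters, unknown Lipschitz functions cost nothing if $d<2p+8$, and have a positive cost if $d>2p+8$.

Finally, the two functions enter asymmetrically. If $\beta_a\ge d/2$, any $\beta_b>0$ gives the iid variance. If $\beta_a<d/4$, no smoothness of $b$ prevents a loss for $\kappa$ close to one.

## A Appendix: Proofs

Three lemmas are given in Paragraph A.1, three propositions in Paragraph A.2, and the theorems are deduced in Paragraph A.3.

Statements hold for $L$ large enough and then $n$ large enough. Constants $C$ may depend on the fixed parameters, including $L$, but not on $n$, $x$ or the member of the class. The tail-index stays in a compact set, and $t=n^{\gamma(1-\kappa)+o(1)}$. We write
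$$\psi(y)=\alpha y^{-\alpha-1},\qquad\langle g,h\rangle=\int_0^\infty gh\,\psi,\qquad\|h\|^2=\langle h,h\rangle.$$

### A.1 Auxiliary lemmas

**Lemma 1.** *Assume (A.1), (A.2), and either (A.3) or (A.4). There is an event $E_n$, determined by the training sample and with probability tending to one uniformly, on which*
$$|\tilde a-a|\le\tau,\qquad|\tilde\lambda-\lambda|\le C\tau,\qquad\tilde b/b\to1,\qquad1+\iota/C\le\frac{T}{tb}\le1+C\iota$$
*uniformly on $[0,1]^d$, and the derivatives of $\tilde b$ of order $r\le L$ are $O(\nu^r)$.*

*Proof.* Let $\beta=\min(\beta_a,\beta_b,1)$. Each cube contains at least $\sqrt n/(C\nu)$ training points. For the four levels $\mu$ used in stage (i), the conditional quantile $a+bq_Z(\mu)$ oscillates by $O(n^{-\beta/(2d)})$ on a cube. At distance $n^{-\beta/(5d)}$ from it, every exceedance probability in the cube therefore differs from $\mu$ by at least $n^{-\beta/(5d)}/C$, in the same direction.

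By Hoeffding's inequality and a union bound, all the empirical quantiles have error at most $Cn^{-\beta/(5d)}\le\tau^2$, with probability tending to one. Since $q_Z(\mu_2-\tau)=\tau/f(0)+O(\tau^2)$, the first two bounds follow. Convolution gives the bounds on derivatives, and $|\tilde b/b-1|\le C\nu^{-\beta}$.

It follows that $|Y_x/\tilde b(x)-Z_x|\le C+C\nu^{-\beta}|Z_x|$, and this inequality passes to order statistics. By Chebyshev's inequality for binomial counts, the empirical upper quantile of order $(1-\iota)k/n$ of the training errors is $t(1-\iota)^{-\gamma}(1+O_{\mathbb P}(\sqrt{\nu/k}))$. Hence $T/(tb)=1+\gamma\iota+o_{\mathbb P}(\iota)$ uniformly. □

**Lemma 2.** *Among the functions $(\log y+P(1/y))\mathbb 1_{\{y\ge1\}}$ with $\deg P\le J$, let $h_J$ have least norm. Then $\langle h_J,y^{-j}\rangle=0$ for $0\le j\le J$, and*
$$\langle h_J,\log\rangle=\|h_J\|^2=\gamma^4/\sigma_J^2(\gamma).$$

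*Proof.* Only the value of the norm needs a computation. With $u=y^{-\alpha}$, it equals $\gamma$ times the distance in $L^2(0,1)$ from $\log u$ to the span of $1,u^\gamma,\dots,u^{J\gamma}$. By the Müntz formula [3, Section 4.2], the distance from $u^s$ to this span is
$$(2s+1)^{-1/2}\prod_{j=0}^J\frac{|s-j\gamma|}{s+j\gamma+1}.$$
Divide by $s$ and let $s\downarrow0$, using $(u^s-1)/s\to\log u$ in $L^2(0,1)$. □

**Lemma 3.** *Let $\gamma=\gamma_0$, $J\gamma<|\rho|$, $\theta>0$ and $\Omega(y)=Ay^{-\alpha|\rho|}$. There is a polynomial $P$ of degree at most $J$ such that, with $v(y)=\theta(\log y+P(1/y))$, the function $h^*=\operatorname{sgn}(v)(|v|-\Omega)_+$ vanishes near zero and satisfies*
$$\langle h^*,y^{-j}\rangle=0\quad(0\le j\le J),\qquad\theta\langle h^*,\log\rangle=\|h^*\|^2+\langle|h^*|,\Omega\rangle,\tag{9}$$
$$\|h^*\|=C_JA^{-1/(2|\rho|)}(\theta\gamma)^{1+1/(2|\rho|)}.\tag{10}$$
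*Moreover, $C_0>\dots>C_J>0$.*

*Proof.* Since $J<\alpha|\rho|$, the function $(|v|-\Omega)_+$ vanishes near zero, locally uniformly in $P$. Its squared norm is thus a finite and differentiable function of the coefficients of $P$. It is coercive, as is seen by restriction to $y\ge1$. Let $P$ be a minimizer.

The first-order conditions are the first part of (9). The second part follows by integrating $h^*v=(h^*)^2+|h^*|\Omega$. The substitution $y^{-\alpha}=(\theta\gamma/A)^{1/|\rho|}u$ gives (10). Since $v(y)\to\infty$ as $y\to\infty$, we have $h^*\ne0$ and $C_J>0$.

Suppose that $C_j=C_{j-1}$ for some $1\le j\le J$. The minimizer of degree at most $j-1$ then yields an $h^*$ orthogonal to all polynomials in $1/y$ of degree at most $j$. But $yv'(y)$ is a nonzero polynomial in $1/y$ of degree at most $j-1$, so $v$ has at most $j$ zeros. Some polynomial in $1/y$ of degree at most $j$ therefore has the sign of $v$ wherever $v\neq0$. Its inner product with $h^*$ is positive, a contradiction. □

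### A.2 Preliminary results

In Propositions 1 and 2, we work conditionally on the training sample, on the event $E_n$. Put $H=R\nu/n_1$, so that
$$R=n^{2N/\sqrt L+o(1)},\qquad H=n^{-1/d+2N/\sqrt L+o(1)}.\tag{11}$$
The ratio $N/\sqrt L$ is arbitrarily small for large $L$. In particular $H=o(1/\nu)$, and all the terms of (7) with $\chi(x)\ne0$ are defined.

**Proposition 1.** *Under the assumptions of Lemma 1, $D_x^N$ is a function of the $Y_{x\oplus u}$, $0\le u<R$, and*
$$\mathbb E(D_x^N)^2\le C,\qquad|\mathbb ED^N_x-a(x)|\le CH^{ds_1}.$$

*Proof.* By induction, $(D_x^r,\Lambda_x^r)$ only involves the $Y_{x\oplus u}$ with $0\le u<R_r$. Thus $Y_x$ and all the summands of $U_1,\dots,U_L,V_1,V_2$ in (5) are independent.

Put $\eta_a=H^{\beta_a}$ and $\eta=H^{\min(\beta_a,\beta_b)}$. By (11), $\tau^L\le\eta_a^2$ and $\eta\le\tau$. Let
$$\varepsilon_r=\max_x|\mathbb ED_x^r-a(x)|,\qquad\varepsilon_r'=\max_x|\mathbb E\Lambda_x^r-\lambda(x)|,\qquad z_r=\varepsilon_r+\varepsilon_r'+\eta.$$
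We show by induction that
$$z_r\le C\tau,\qquad\mathbb E(D_x^r)^2\le C,\qquad\mathbb E(\Lambda_x^r)^2\le C\tau^{-2}.\tag{12}$$
For $r=0$, this is Lemma 1. Assume (12) at step $r$.

*Second moments.* The Gram matrix of the monomials in $u/m$ over $K_l$, divided by $m$, has a positive definite limit. Hence $|w_u|\le C/m$. The weights reproduce the Taylor polynomials of $a$ and $\lambda$, and the points involved lie within distance $H$ of $x$. Writing $a=a(x)$ and $\lambda=\lambda(x)$, we obtain
$$|\mathbb EU_l-a|\le C(\varepsilon_r+\eta_a),\quad|\mathbb EV_l-\lambda|\le C(\varepsilon'_r+\eta),\quad\operatorname{var}U_l\le C\tau^2,\quad\operatorname{var}V_l\le C.$$
As a polynomial in $(y-\tilde a(x))/\tau$, $G_x$ has bounded coefficients. The variables $(U_l-\tilde a(x))/\tau$ are independent and bounded in $L^2$. Therefore $G_x[U]$ and $\tau G'_x[U]$ are bounded in $L^2$. They are independent of $(V_1,V_2)$, which gives the moment bounds at step $r+1$.

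*Biases.* The polynomial $p=\mathbb EG_x$ interpolates $g(y)=F((y-a)/b(x))-F(0)$, and $g(a)=0$, $g'(a)=1/\lambda$. At the nodes, $g$ is within $C\tau^{L+1}$ of its Taylor polynomial of degree $L$ at $a$. Consequently
$$|p^{(j)}(a)-g^{(j)}(a)|\le C\tau^{L+1-j},\qquad 0\le j\le L.$$
Let $u=\mathbb EU$. By independence, and by expanding the polar forms at $a$,
$$\mathbb EG_x[U]=p[u]=\frac{e_1(u)-a}\lambda+O\big((\varepsilon_r+\eta_a)^2\big),\qquad\mathbb EG'_x[U]=\frac1\lambda+O(\varepsilon_r+\eta_a).$$
Substituting in (5),
$$\mathbb ED_x^{r+1}-a=(e_1(u)-a)\Big(1-\frac{\mathbb EV_1}\lambda\Big)+O\big((\varepsilon_r+\eta_a)^2\big),$$
$$\mathbb E\Lambda_x^{r+1}-\lambda=-\frac{(\mathbb EV_1-\lambda)(\mathbb EV_2-\lambda)}\lambda+O(\varepsilon_r+\eta_a).$$
Hence
$$\varepsilon_{r+1}\le C(\varepsilon_r+\eta_a)z_r,\qquad\varepsilon'_{r+1}\le C(z_r^2+\varepsilon_r+\eta_a).\tag{13}$$
In particular $z_{r+1}\le Cz_r$, which completes the induction.

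*Convergence.* Applying (13) twice gives $z_{r+2}\le C(z_r^2+\eta)$, so that $z_{2r}\le C(\tau^{2^r}+\eta)$. Thus $z_r\le C\eta$ for $2\lceil\log_2L\rceil\le r\le N$. In this range, $\varepsilon_{r+1}\le C(\varepsilon_r+\eta_a)\eta$. After $\lceil\beta_a/\beta_b\rceil$ further steps, and from then on, $\varepsilon_r\le C\eta_a\eta=CH^{ds_1}$. For large $L$, this happens before step $N$. □

The next result shows that only the first $J$ location terms survive in the corrected tail sums.

**Proposition 2.** *Add to the assumptions of Lemma 1 that $\Delta_{J+1}(\gamma)$ is bounded below by a positive constant. Let $y_0=1$ under (A.3), and let $y_0>0$ be arbitrary under (A.4). Let $\phi$, possibly depending on $n$, be smooth and zero on $(-\infty,y_0]$, with*
$$\int|\phi'(y)|y^{-\alpha/4}dy\le C,\qquad\sup_y|y\,\phi^{(j)}(y)|\le n^{o(1)}\quad(1\le j\le L+1).$$
*Then*
$$\hat S(\phi)=\sum_{j=0}^J\xi_j\langle\phi,y^{-j}\rangle+k^{-1/2}\big(\mathcal G_n+\mathcal B_n+o_{\mathbb P}(1)\big),$$
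*where $\xi_0\to1$ and $\xi_j\to0$ for $j\ge1$. The variable $\mathcal G_n$ is tight, and tends in law to $\mathcal N(0,v)$ if $\|\phi\|^2\to v$. Under (A.3), $\mathcal B_n=0$. Under (A.4), $|\mathcal B_n|\le A\langle|\phi|,y^{-\alpha|\rho|}\rangle$.*

*Proof.* The offsets $ru_l$ in (6) are distinct positive multiples of $R$. Hence $Y_x,\hat a_{x,1},\dots,\hat a_{x,L}$ are independent, and the $\hat a_{x,l}$ are bounded in $L^2$. With $\nabla_lg(x)=g(x\oplus u_l)-g(x)$, Proposition 1 gives
$$B_{x,l}:=\mathbb E\hat a_{x,l}-a(x)=-\nabla_l^{2L}a(x)+O(H^{ds_1})=O(H^{\beta_a}).\tag{14}$$

*Reduction to a Pareto tail.* Fix $x$, and put $T=T(x)$, $a'=a(x)/T$, $B'=B_x/T$ and $\pi_x=(tb(x)/T)^\alpha$. Note that $\pi_x\to1$ uniformly and $|\phi(y)|\le Cy^{\alpha/4}$. By independence, the inner sum in (7) has expectation $\mathbb E\bar\phi_x(Y_x/T)$, where
$$\bar\phi_x=\sum_{j=0}^L(-1)^je_j(a'+B')\,\phi^{(j)}/j!,\qquad e_j(a'+B')=O(t^{-j}).$$
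We compare the law of $Y_x/T$ on $[y_0,\infty)$ with the measure $(k/n)\pi_x\psi(y-a')\,dy$.

Under (A.3), Lemma 1 ensures $(T-a(x))/b(x)\ge t$, so the two survival functions have ratio $1+o(k^{-1/2})$. Since $\int|\bar\phi_x'|y^{-\alpha}dy\le C$, replacing the law by this measure changes $\mathbb E\hat S(\phi)$ by $o(k^{-1/2})$.

Under (A.4), the two densities have relative difference at most $Ak^{-1/2}y^{-\alpha|\rho|}(1+o(1))$, because $(k/n)^{|\rho|}=k^{-1/2}$. The change is then $k^{-1/2}(\mathcal B_n+o(1))$, with $\mathcal B_n$ as stated.

*The Pareto part.* Integration by parts gives
$$\int\bar\phi_x(y)\psi(y-a')\,dy=\int\phi(y)\sum_{j=0}^L\frac{e_j(a'+B')}{j!}\psi^{(j)}(y-a')\,dy.$$
Expand $\psi^{(j)}(y-a')$ in $a'$ to order $L-j$. By (4), the sum becomes
$$\sum_{r=0}^L\frac{e_r(B')}{r!}\psi^{(r)}(y)+O(t^{-L-1})\psi(y),$$
and $t^{-L-1}=o(k^{-1/2})$. The Pareto part of $\mathbb E\hat S(\phi)$ is therefore $\sum_{r\le L}\xi_r\langle\phi,y^{-r}\rangle+o(k^{-1/2})$, where
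$$\xi_r=(-1)^r\binom{\alpha+r}{r}\frac1n\sum_{x\in I_n}\chi(x)\,\pi_x\,T(x)^{-r}e_r(B_x).$$
Clearly $\xi_0\to1$, and (14) gives $|\xi_r|\le CH^{r\beta_a}t^{-r}$.

A better bound holds for $r=1$. Up to a constant factor of order $1/t$, the weight in $\xi_1$ is $\omega=\chi\,b^\alpha\tilde b^{-\alpha-1}$. This function belongs to $\Sigma(\beta_b,C\nu^L)$ and vanishes within $1/\nu$ of the faces $x_1=0$ and $x_1=1$. Summing by parts $L$ times produces no boundary term, and yields
$$\Big|\frac1n\sum_{x\in I_n}\omega\,\nabla_l^{2L}a\Big|\le\max|\nabla_l^L\omega|\,\max|\nabla_l^La|\le C\nu^LH^{\beta_a+\beta_b}.$$
With (14), we get $|\xi_r|\le n^{o(1)}H^{ds_r}t^{-r}$ for all $1\le r\le L$. This bound decreases with $r$. By (11), for $r>J$ and large $L$,
$$\sqrt k\,|\xi_r|\le n^{-\Delta_{J+1}(\gamma)+2ds_{J+1}N/\sqrt L+o(1)}\to0.$$

*Fluctuations.* The terms $j=0$ of (7) are independent. Uniformly in $x$ and $y\ge y_0$, we have $\mathbb P(Y_x/T>y)\sim(k/n)y^{-\alpha}$. Integration by parts gives
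$$\mathbb E\phi^2(Y_x/T)=(k/n)(\|\phi\|^2+o(1)),$$
and the first and third absolute moments are $O(k/n)$. Let $\mathcal G_n$ be the centred sum of the $\chi(x)\phi(Y_x/T(x))$, divided by $\sqrt k$. Lyapounov's theorem gives its stated behaviour.

Each term with $j\ge1$ has second moment at most $n^{o(1)}t^{-2}k/n$. It involves only the $Y_{x\oplus u}$ with $0\le u<(2L+1)^LR$, so it is independent of all but $O(R)$ other terms. The contribution of these terms to $\hat S(\phi)$ thus has variance at most $n^{o(1)}R/(kt^2)$, which is $o(1/k)$ by (11). □

The last proposition provides least favourable families. Its proof shows that the first $J$ location terms can be hidden from the whole sample. Here $\alpha=1/\gamma_0$ and $\alpha_\theta=\alpha+\theta/\sqrt k$.

**Proposition 3.** *Suppose that $J=0$ or $\Delta_J(\gamma_0)<0$, and that $M$ is as in Theorem 2. Let $y_0\in(0,1)$, let $P(u)=\sum_{j=0}^Jp_ju^j$, and let $r$ be bounded and continuous on $[y_0,\infty)$. Assume that*
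$$h(y)=\big(\log y+P(1/y)+r(y)\big)\mathbb 1_{\{y\ge y_0\}}$$
*satisfies $\langle h,1\rangle=0$. For each $\theta\in\mathbb R$ and large $n$, there are a density $f_\theta$ satisfying (A.2), and a prior on pairs $(a,b)$ satisfying (A.1), with the following properties.*

*(i) There are $c_\theta\in[1/M,M]$ and $t_\theta$, with $c_\theta t_\theta^{-\alpha_\theta}\sim k/n$, such that for $z=t_\theta y\ge M$,*
$$\sqrt k\,\Big|\frac{f_\theta(z)}{c_\theta\alpha_\theta z^{-\alpha_\theta-1}}-1\Big|\le\begin{cases}|\theta r(y)|\,\mathbb 1_{\{y\le n\}},&y\ge y_0,\\ C(y^{-J}+|\log y|),&y<y_0.\end{cases}$$
*The constant $C$ depends on $\theta$ and $P$, but not on $y_0$ or $r$.*

*(ii) The marginal laws $Q_{n,\theta}$ of the sample satisfy, under $Q_{n,0}$,*
$$\log\frac{dQ_{n,\theta}}{dQ_{n,0}}=\theta S_n-\frac{\theta^2}2\|h\|^2+o_{\mathbb P}(1),\qquad S_n\xrightarrow d\mathcal N(0,\|h\|^2).$$

*Proof.* Write $z_\star=1+|z|$.

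*Step 1: a baseline.* Fix a smooth distribution function $F_*$ which satisfies (2), is affine near zero, and equals $1-cz^{-\alpha}$ for $z\ge z_0$. Choose it with density $f_*\ge z_\star^{-\alpha-1}/C$ and with $|F_*^{(i)}|\le C_iz_\star^{-\alpha-i}$ for $i\ge1$. Let $t$ be given by (3).

Let $\varphi$ be a smooth function equal to one near zero, and supported strictly between the two outer quantiles of $F_*$. For a small $q_0>0$ and $|q|\le q_0$, the function $F_0=F_*+qz^2\varphi$ has the same properties, uniformly in $q$, except that it is quadratic near zero. The lower bound on $M$ depends only on these choices.

Put $\delta_a=n^{-\beta_a/d}/\nu$ and $\delta_b=n^{-\beta_b/d}/\nu$. For a signed measure $\Pi$ on pairs $(u,v)$, let
$$\mathcal T_\Pi W(z)=\int W\big((1+v)(z-u)\big)\,d\Pi(u,v).$$
Set $\varpi(z)=k^{-1/2}\sum_{j=1}^J(t/z_\star)^j$. Since $t^j/\sqrt k=n^{\Delta_j-s_j+o(1)}$, we have $\sup\varpi\to0$. Say that a function $W$ has *size* $\epsilon$ if
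$$|W^{(i)}(z)|\le C_i\,\epsilon\,\varpi(z)\,z_\star^{-\alpha-i}\qquad\text{for all }z\in\mathbb R,\ i\ge0.$$

*Step 2: the priors.* We construct $q$, a uniform law $\Pi_0$ on a bounded number of points with $|u|\le C\delta_a$ and $|v|\le\delta_b$, and a signed measure $\Xi$ on the same points. The measure $\Xi$ will have mass zero and total variation $o(1)$. The function $W_0=\mathcal T_\Xi F_0$ will have size $1$ and satisfy
$$W_0=w_*:=-\frac{f_*(0)\,p_1t}{(\alpha+1)\sqrt k}\quad\text{on a fixed neighbourhood of }0,\tag{15}$$
$$\sqrt k\,\frac{W_0'(ty)}{f_0(ty)}=-\sum_{j=2}^Jp_jy^{-j}+o(1)\quad\text{uniformly in }y\ge y_0/2.\tag{16}$$
Here $f_0=F_0'$, and $p_j=0$ for $j>J$. For $J=0$, take $q=0$, $\Xi=0$ and $\Pi_0$ the point mass at the origin. Two cases remain.

Suppose first that $J\ge2$, or that $J=1$ and $\beta_a\le\beta_b$. Let $J'=\max(J,2)$, and let $\Pi_0$ be uniform on the points $(i\delta_a,0)$, $0\le i\le J'$. Define $\Xi$ by its moments $m_j=\int u^jd\Xi$, with $m_0=m_1=0$ and
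$$m_j=-\binom{\alpha+j}j^{-1}\frac{p_jt^j}{\sqrt k},\qquad2\le j\le J'.$$
If $p_2\ne0$, take $q=w_*/m_2=O(1/t)$. If $p_2=0$, replace the value of $m_2$ by $w_*/q_0$ and take $q=q_0$.

In both situations $m_j=o(\delta_a^j)$, because $\Delta_J<0$. Inverting a fixed Vandermonde matrix shows that $\Xi$ has total variation at most $C\sum_j|m_j|\delta_a^{-j}=o(1)$. Near zero, $W_0=qm_2=w_*$. A Taylor expansion in $u$ to order $J'$ shows that $W_0$ has size $1$ and that, for $z\ge z_0+1$,
$$\frac{W_0'(z)}{f_0(z)}=\sum_{j=2}^{J'}\binom{\alpha+j}jm_jz^{-j}+O(\delta_a\varpi(z)).$$
This gives (16), since the modified $m_2$ satisfies $m_2t^{-2}=o(k^{-1/2})$.

Suppose next that $J=1$ and $\beta_b<\beta_a$. Take $q=0$, let $\Pi_0$ be uniform on the four points $(\pm\delta_a,\pm\delta_b)$, and put
$$d\Xi=\varsigma\operatorname{sgn}(u)\operatorname{sgn}(v)(1+v)^\alpha\,d\Pi_0.$$
In the Pareto region the factor $(1+v)^\alpha$ cancels, so $W_0=0$ there and (16) holds. Near zero,
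$$W_0=-\tfrac12\,\varsigma f_*(0)\,\delta_a\big((1+\delta_b)^{\alpha+1}-(1-\delta_b)^{\alpha+1}\big).$$
Thus (15) holds for some $\varsigma=O(t/(\sqrt k\,\delta_a\delta_b))$, which is $o(1)$ because $\Delta_1<0$. Finally, $W_0^{(i)}(z)$ is $\varsigma/4$ times a mixed difference of $(u,v)\mapsto(1+v)^{\alpha+i}F_0^{(i)}((1+v)(z-u))$. The mixed derivative of this map is $O(z_\star^{-\alpha-i-1})$, so $W_0$ has size $1$.

*Step 3: compensation by the error law.* For large $n$, $\Pi_\theta=\Pi_0+\theta\Xi$ is a probability measure. Define $W_{i+1}=W_i-\mathcal T_{\Pi_\theta}W_i$. By the mean value theorem, $W_i$ has size $(\delta_a+\delta_b)^i$. By (15), $W_i$ vanishes near zero for $i\ge1$.

Fix $i_0$ such that $(\delta_a+\delta_b)^{i_0}\le1/n$, and put $F^\circ=F_0-\theta\sum_{i<i_0}W_i$. This is a distribution function with density $f_0(1+O(\varpi))$. By telescoping,
$$\mathcal T_{\Pi_\theta}F^\circ=\mathcal T_{\Pi_0}F_0+\theta W_{i_0}.\tag{17}$$
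Near zero, $F^\circ=F_0-\theta w_*$. The upper $\mu_2$-quantile of $F^\circ$ is therefore
$$z_\theta=-\frac{\theta p_1t}{(\alpha+1)\sqrt k}(1+o(1))=o(\delta_a).$$
Let $f^\circ(z)=(F^\circ)'(z+z_\theta)$ be the recentred density. Then $f^\circ=f_0(1+O(\varpi))$ on $\mathbb R$. The recentring supplies the term in $1/y$, and (16) supplies the others:
$$\frac{f^\circ(ty)}{f_0(ty)}=1+\frac\theta{\sqrt k}\big(P(1/y)-p_0\big)+o(k^{-1/2})\quad\text{uniformly in }y\ge y_0.\tag{18}$$

*Step 4: change of tail-index.* Let $f^\bullet=f^\circ$ below $ty_0$. For $y\ge y_0$, let
$$f^\bullet(ty)=K_\theta\,f_0(ty)\,y^{-\theta/\sqrt k}\Big(1-\frac\theta{\sqrt k}r(y)\mathbb 1_{\{y\le n\}}\Big),$$
where $K_\theta$ makes $f^\bullet$ a density. From (18) and $\langle h,1\rangle=0$, we get $K_\theta=1-\theta p_0/\sqrt k+o(k^{-1/2})$. Hence, locally uniformly on $[y_0,\infty)$,
$$\sqrt k\,\frac{f^\bullet-f^\circ}{f_0}(ty)\to-\theta h(y),\tag{19}$$
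and the left-hand side is $O(y^{\alpha/4})$ on this interval.

Let $X$ have density $f^\bullet$, and let $b_\theta\to1$ be the difference between its upper quantiles of orders $\mu_3$ and $\mu_1$. Define $f_\theta$ as the density of $Z=X/b_\theta$. Its distribution function is quadratic near zero and satisfies (A.2). Property (i) holds with $t_\theta=t/b_\theta$ and $c_\theta\to c$. For $y\ge y_0$, this is the definition of $f^\bullet$. For $y<y_0$, it follows from $f^\circ=f_0(1+O(\varpi))$ and the expansion of $K_\theta$.

Draw $(u_x,v_x)$, $x\in\mathcal X$, independently from $\Pi_\theta$, and set
$$a(x)=u_x+\frac{z_\theta}{1+v_x},\qquad b(x)=\frac{b_\theta}{1+v_x}.$$
On the grid, $|a|\le C\delta_a$ and $|b-b_\theta|\le C\delta_b$. Interpolate $a$ and $b-b_\theta$ by smooth bumps with disjoint supports, of diameter of order $1/n_1$. Their Hölder norms are $O(1/\nu)$, so (A.1) holds.

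*Step 5: the likelihood ratio.* Under $Q_{n,\theta}$, the responses are iid copies of $u+(z_\theta+X)/(1+v)$. Call $g_\theta$ their density, and note that $g_0/f_0\to1$ uniformly. By (17) and (19),
$$\frac{g_\theta}{g_0}(z)-1=k^{-1/2}h_n(z/t)+O(1/n).$$
Here $|h_n(y)|\le Cy^{\alpha/4}\mathbb 1_{\{y\ge y_0/2\}}$, and $h_n(y)\to-\theta h(y)$ for $y\ne y_0$, because the mixing moves $y$ to $y(1+o(1))+o(1)$.

Let $\Upsilon_x=g_\theta(Y_x)/g_0(Y_x)-1$, which is centred under $Q_{n,0}$. Since $tg_0(ty)\sim(k/n)\psi(y)$ uniformly for $y\ge y_0/2$, dominated convergence yields
$$n\,\mathbb E\big(\Upsilon_x+\theta k^{-1/2}h(Y_x/t)\big)^2\to0,\qquad n\,\mathbb E\Upsilon_x^2\to\theta^2\|h\|^2,\qquad n\,\mathbb E|\Upsilon_x|^3\to0.$$
Expanding $\sum_x\log(1+\Upsilon_x)$ to second order gives (ii), with
$$S_n=-k^{-1/2}\sum_x\big(h(Y_x/t)-\mathbb Eh(Y_x/t)\big).\qquad\square$$

### A.3 Proofs of main results

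**Proof of Theorem 1.** It suffices to consider a sequence of members of $\mathcal P_n(\Gamma)$ along which $\gamma$ converges. We condition on the training sample, on $E_n$. Proposition 2 applies to $\zeta_n\log$ and to $\zeta_ny^{-j}$, $0\le j\le J$. For each of these functions, $\hat S(\phi)=\langle\phi,1\rangle+o_{\mathbb P}(1)$. In particular, $\hat S(\zeta_n)/\hat S(\zeta_n\log)$ is consistent for $\alpha$.

The coefficients of $P_s$ solve the Gram system (8). Together with their derivatives in $s$, they converge locally uniformly to those obtained when $\zeta_n$ is replaced by $\mathbb 1_{[1,\infty)}$. Hence $\|\phi_\alpha-h_J\|\to0$. Moreover, $\Psi_n(s)=\hat S(\phi_s)$ satisfies
$$\Psi_n'(s)=\langle\partial_s\phi_s,1\rangle+o_{\mathbb P}(1)$$
locally uniformly, and the right-hand side has a continuous limit. Differentiating (8) for $j=0$ gives
$$\langle\partial_s\phi_s,1\rangle\big|_{s=\alpha}=\langle\phi_\alpha,\log\rangle=\|h_J\|^2+o(1).$$

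By (8) and Proposition 2, $\sqrt k\,\Psi_n(\alpha)=\mathcal G_n+\mathcal B_n+o_{\mathbb P}(1)$. With probability tending to one, $\Psi_n$ therefore has exactly one zero in a small fixed neighbourhood of $\alpha$, and this zero is $\hat\alpha_n$. The mean value theorem yields
$$\sqrt k\,(\hat\gamma_n-\gamma)=\gamma^2\,\frac{\mathcal G_n+\mathcal B_n}{\langle\phi_\alpha,\log\rangle}+o_{\mathbb P}(1).\tag{20}$$
Here $\mathcal B_n=0$. By Lemma 2, the asymptotic variance is $\gamma^4/\|h_J\|^2=\sigma_J^2(\gamma)$. □

**Proof of Theorem 2.** Apply Proposition 3 with $y_0<1$, $r=0$ and $h(y)=h_J(y/y_0)$. By (i), $f_\theta$ is exactly Pareto above $y_0t_\theta$. For large $n$, all the triples charged by the prior thus belong to $\mathcal P_n(\Gamma_n)$. Their common tail-index $\gamma_\theta=1/\alpha_\theta$ satisfies $\sqrt k(\gamma_\theta-\gamma_0)\to-\gamma_0^2\theta$.

Under (ii), the local asymptotic minimax theorem [18, Theorem 3.11.5] states that, for any sequence of estimators,
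$$\sup_{\Theta\text{ finite}}\liminf_{n\to\infty}\max_{\theta\in\Theta}\mathbb E_{Q_{n,\theta}}\ell\big(\sqrt k(\check\gamma-\gamma_\theta)\big)\ge\mathbb E\,\ell\big(\gamma_0^2\,\mathcal N/\|h\|\big).$$
Each risk on the left is an average of risks over $\mathcal P_n(\Gamma_n)$. By Lemma 2, $\gamma_0^2/\|h\|=y_0^{\alpha/2}\sigma_J(\gamma_0)$. Letting $y_0\uparrow1$ proves the lower bound. If $\Delta_{J+1}(\gamma_0)>0$, Theorem 1 applied to a neighbourhood of $\gamma_0$ gives the matching upper bound. □

**Proof of Theorem 3.** The definition of $J$ implies $J\gamma_0<|\rho|$. Lemma 3 thus applies, and gives the strict monotonicity of the constants.

*Upper bound.* Let $\theta=\delta/\gamma_0^2$, and let $h^*$ be given by Lemma 3. Choose $y_0<1$ such that $h^*$ vanishes on $(0,2y_0]$. In stage (iii), replace $\phi_s$ by $g+\zeta_0P_s(1/y)$, with $P_s$ still determined by (8). Here $g$ is smooth with compact support in $(y_0,\infty)$, and $\zeta_0\ge0$ is a fixed nonzero smooth function supported in $[1,2]$. Select the zero closest to $1/\gamma_0$.

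Put $\phi=\phi_{1/\gamma_0}$. By the first part of (9), $\|\phi-h^*\|\to0$ as $\|g-h^*\|\to0$. In particular, $\langle\phi,\log\rangle>0$ for $g$ close to $h^*$, and the proof of (20) applies unchanged. Uniformly over $\mathcal H(\Gamma_n)$, both one-sided error probabilities are therefore at most
$$\Phi\Big(-\frac{\theta\langle\phi,\log\rangle-\langle|\phi|,\Omega\rangle}{\|\phi\|}\Big)+o(1).$$
As $g\to h^*$, the first term tends to $\Phi(-\|h^*\|)$ by (9). By (10), this is the announced value.

*Lower bound.* Let $\theta>\delta/\gamma_0^2$ and $0<A'<A$. Take $P$ and $h^*$ from Lemma 3, with $A'$ in place of $A$. Put $h=h^*/\theta$ and $r=h-\log y-P(1/y)$, so that $|\theta r|\le A'y^{-\alpha|\rho|}$. Choose $y_0$ so small that, on $(0,y_0]$, $h$ vanishes and
$$C(y^{-J}+|\log y|)\le A'y^{-\alpha|\rho|},$$
where $C$ is the constant of Proposition 3(i) for $\pm\theta$. Uniformly for $M\le z=t_\theta y\le nt_\theta$,
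$$(c_\theta z^{-\alpha_\theta})^{|\rho|}\sim k^{-1/2}y^{-\alpha|\rho|},$$
and likewise for $-\theta$. Hence $f_\theta$ and $f_{-\theta}$ satisfy (A.4) for large $n$.

The two tail-indices eventually differ by more than $2\delta/\sqrt k$. The events $\{\sqrt k(\check\gamma-\gamma_\theta)>\delta\}$ and $\{\sqrt k(\check\gamma-\gamma_{-\theta})<-\delta\}$ therefore cover the sample space. By Proposition 3(ii) and the Neyman–Pearson lemma, their probabilities under $Q_{n,\theta}$ and $Q_{n,-\theta}$ respectively sum to at least $2\Phi(-\theta\|h\|)+o(1)$. The minimax risk is thus at least $\Phi(-\|h^*\|)+o(1)$. Let $\theta\downarrow\delta/\gamma_0^2$ and $A'\uparrow A$ in (10).

*Known functions.* One may then assume $a\equiv0$ and $b\equiv1$. These functions satisfy (A.1) with $\beta_a=\beta_b=d$, so the upper bound holds with $J=0$. The family of Proposition 3 for $J=0$ has $a\equiv0$ and $b\equiv1$, so the lower bound holds with $J=0$ as well. □
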